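\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{hyperref}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\C{\mathcal C}
\def\F{\mathcal F}
\def\K{\mathcal K}
\def\N{\mathbb N}
\def\E{\mathbf E}
\def\one{\mathbf 1}

\newtheorem{theorem}{Theorem}

\title{The regret of being Bayesian grows arbitrarily slowly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sequence is generated by an unknown measure from an arbitrary set $\C$, and the probabilities of its outcomes are to be forecast under the logarithmic loss. For finite alphabets, Ryabko showed that a Bayesian predictor with a suitable discrete prior on $\C$ has expected regret at most $8\log n+O(\log\log n)$ with respect to any given predictor, and asked whether the logarithm is needed. We show that it is not. The bound can be replaced by $1+\theta(n)$ nats, where $\theta$ is any prescribed positive function that tends to infinity. This is optimal: the condition $\theta(n)\to\infty$ is necessary, and the constant $1$ cannot be lowered. The result holds for every measurable alphabet. It also holds along the sample path: the largest amount by which the realized regret ever exceeds $\theta(n)$ has expectation at most $1$ under every measure in $\C$. For finite alphabets we extend it to a family of other losses that includes the quadratic one.
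\end{abstract}

\section{Introduction}
A forecaster who has settled on a model $\C$ still has to turn it into a predictor. The Bayesian way is to mix the measures in $\C$ according to a prior. How much is lost by considering only predictors of this form? Asymptotically and on time-average, nothing is lost, whatever the set $\C$ \citep{R10,R17}. In finite time, \citet{R18} proved that the best prior loses at most $8\log n+O(\log\log n)$ over $n$ steps, and that for some sets $\C$ no prior keeps this quantity bounded. The range between the two bounds was left open.

In this paper we close the gap. Unboundedness turns out to be the only obstruction: every rate of growth, however slow, is achieved by some discrete prior. The argument also dispenses with the finiteness of the alphabet, and it controls the regret on the observed sequence at all times simultaneously.

{\noindent\bf Setup.}
Outcomes $x_1,x_2,\dots$ from an alphabet $\X$ are drawn according to a measure $\mu\in\C$. A predictor is also a measure on $\X^\infty$, whose conditional probabilities are its forecasts. The expected loss $L_n(\mu,\rho)$ of a predictor $\rho$ is the Kullback--Leibler (KL) divergence between the laws of $x_{1..n}=(x_1,\dots,x_n)$ under $\mu$ and $\rho$. The realized regret of a predictor $\nu$ with respect to $\rho$ is the difference between their cumulative logarithmic losses,
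$$
R_n=\log\frac{\rho(x_{1..n})}{\nu(x_{1..n})},
$$
so that $\E_\mu R_n=L_n(\mu,\nu)-L_n(\mu,\rho)$ whenever $L_n(\mu,\rho)$ is finite. All logarithms are natural.

{\noindent\bf Motivation.}
For the most familiar models, such as i.i.d.\ or Markov measures on a finite alphabet, the optimal loss is itself logarithmic in $n$. On Bernoulli measures it is about $\frac12\log n$, so an additional $8\log n$ is far larger than the quantity one wants to match. To conclude that Bayesian predictors attain the optimal loss with the right leading term, for small and large models alike, one needs a remainder of lower order. Besides, a forecaster sees only one sequence, and may be evaluated at a time that depends on it. A bound on the expected regret at each fixed time does not cover this situation.

{\noindent\bf The main result.}
Let $\C$ and $\rho$ be arbitrary, and let $\theta(n)>0$ tend to infinity. Theorem~\ref{th:main} provides a countable convex combination $\nu$ of measures from $\C$ such that
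$$
\E_\mu\sup_{n}\big(R_n-\theta(n)\big)^+\le1
\qquad\text{and hence}\qquad
L_n(\mu,\nu)\le L_n(\mu,\rho)+1+\theta(n)
$$
for all $\mu\in\C$ and all $n$. Nothing in these bounds depends on the alphabet, which may be any measurable space. No dominating measure for $\C$ is assumed. The same theorem gives exponential tail bounds, uniformly in time.

Theorem~\ref{th:lb} shows that even the second, weaker, inequality is tight. It is achievable for all $\C$ and $\rho$ only if $\theta(n)\to\infty$, and it becomes false if $1$ is replaced by a smaller constant. Moreover, for some $\C$ and $\rho$ every prior has unbounded regret on a \emph{single} measure from $\C$, so a constant depending on $\mu$ is not achievable either. Theorem~\ref{th:loss} carries the upper bound over to other losses.

{\noindent\bf Related work.}
The closest result is the theorem of \citet{R18} quoted above. It appears with its lower bound also in \citet{R19} and \citet[Section~4.1]{R20}, and to our knowledge it has not been improved. The fact that no constant bound holds uniformly in $\mu$ and $n$ is due to these works. Infinite alphabets and other losses are listed as open directions in \citet{R18}.

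At one fixed time the problem is related to information projections. For a finite alphabet, the Pythagorean inequality of \citet{Cs75} gives an element of the closed convex hull of $\C$ that is at least as good as $\rho$ at that time, for every $\mu\in\C$. The reverse information projection \citep{Li99,LGH24,LRR25} has a similar property on general spaces, though it need not be a mixture, or even a probability measure. These projections change with $n$. Approximating them and summing over $n$ with weights would give $\log n+2\log\log n+O(1)$ for finite alphabets. Since the weights must be summable, a bound obtained by paying for each time separately cannot be $o(\log n)$.

We rely instead on an idea that goes back to \citet{Le76}: if every measure passes a test on the data it generates itself, then a fixed-point argument produces one measure that passes the test on all data. This idea underlies defensive forecasting \citep{CKZV10}, and its minimax counterpart is used in the testing of strategic forecasters \citep{Sa03,Po21}. We apply it inside the convex hull of $\C$, with the running maximum of the regret as the test. That a measure passes this test on its own data is the inequality of \citet{Vi39}, in the integrated form studied by \citet{SSVV11}. Further steps are needed to obtain one discrete prior that works for all of $\C$ and for an infinite horizon.

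\section{Setup}\label{s:pre}
Let $\X$ be a measurable space. Equip $\X^\infty$ with the product sigma-field, and let $\F_n$ be the sigma-field generated by $x_{1..n}$, where $n\in\N=\{1,2,\dots\}$. We are given a non-empty set $\C$ of probability measures on $\X^\infty$ and one more probability measure $\rho$. We write $\E_\mu$ for the $\mu$-expectation, put $t^+:=\max(t,0)$, and use the convention $0\cdot\infty=0$.

Let $\K$ be the set of measures $\alpha=\sum_{i\in\N}t_i\mu_i$ with $\mu_i\in\C$, $t_i\ge0$ and total mass $|\alpha|:=\sum_it_i<\infty$. A \emph{discrete Bayesian predictor} is an element of $\K$ of mass $1$. Bayesian predictors with general priors, $\int_\C\mu\,dW(\mu)$, occur only in the lower bound.

The \emph{expected loss} is
$$
L_n(\mu,\rho):=\E_\mu\log\frac{d\mu|_{\F_n}}{d\rho|_{\F_n}}
$$
if $\mu\ll\rho$ on $\F_n$, and $L_n(\mu,\rho):=\infty$ otherwise. For finite $\X$, by the chain rule, this is the expected cumulative KL divergence used by \citet{R18}.

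To define the realized regret without a dominating measure, we use the Lebesgue decomposition. For a finite measure $\alpha$, let $Z_n(\alpha)$ be the density of the absolutely continuous part of $\alpha|_{\F_n}$ with respect to $\rho|_{\F_n}$. It is defined $\rho$-a.s., and $Z_n(\sum_it_i\mu_i)=\sum_it_iZ_n(\mu_i)$. Let $A_n(\alpha)\in\F_n$ be any set of $\rho$-probability $1$ on which $\alpha|_{\F_n}$ is absolutely continuous with respect to $\rho|_{\F_n}$. Two such sets differ by an $\alpha$-null set, and
\begin{equation}\label{eq:change}
\int_{A_n(\alpha)}\phi\,d\alpha=\int\phi\,Z_n(\alpha)\,d\rho
\qquad\text{for every $\F_n$-measurable }\phi\ge0.
\end{equation}
When the data are generated by $\mu$, the \emph{realized regret} of $\nu$ with respect to $\rho$ is
\begin{equation}\label{eq:R}
R_n:=-\log Z_n(\nu)\ \text{ on }A_n(\mu),\qquad R_n:=-\infty\ \text{ elsewhere}.
\end{equation}
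By \eqref{eq:change}, this defines $R_n$ up to a $\mu$-null set. For a countable alphabet, \eqref{eq:R} just says that $R_n=\log(\rho(x_{1..n})/\nu(x_{1..n}))$, with the value $-\infty$ when $\rho(x_{1..n})=0$, that is, when $\rho$ has already suffered an infinite loss.

Finally, call $h:[0,\infty]\to[0,\infty]$ a \emph{gauge} if it is continuous, convex and non-increasing, vanishes on $[1,\infty]$, and satisfies
$$
0<I(h):=\int_0^1h(u)\,du<\infty.
$$
The value $h(0)=\infty$ is allowed. The main example is $h(u)=(-\log u)^+$, for which $I(h)=1$. If $h$ is a gauge and $a\ge1$, then $u\mapsto h(au)$ is a gauge with integral $I(h)/a$.

\section{Main result}\label{s:main}
We can now state the upper bound.

\begin{theorem}\label{th:main}
Let $\X$, $\C$ and $\rho$ be arbitrary, and let $\theta:\N\to(0,\infty)$ tend to infinity. There is a discrete Bayesian predictor $\nu$ such that, for every $\mu\in\C$,
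\begin{equation}\label{eq:path}
\E_\mu\sup_{n\in\N}\big(R_n-\theta(n)\big)^+\le1
\end{equation}
and
\begin{equation}\label{eq:exp}
L_n(\mu,\nu)\le L_n(\mu,\rho)+1+\theta(n)\qquad\text{for all }n\in\N.
\end{equation}
More generally, for every gauge $h$ there is a discrete Bayesian predictor $\nu$ such that, for every $\mu\in\C$,
\begin{equation}\label{eq:gauge}
\E_\mu\sup_{n\in\N}h\big(e^{\theta(n)-R_n}\big)\le I(h).
\end{equation}
\end{theorem}

For example, fix $s\in(0,1)$ and take $h(u)=(u^{-s}-1)^+$. Then \eqref{eq:gauge} reads $\E_\mu\exp\big(s\sup_n(R_n-\theta(n))^+\big)\le1/(1-s)$. By Markov's inequality, the corresponding predictor satisfies
$$
\mu\big(R_n\ge\theta(n)+t\text{ for some }n\big)\le\frac{e^{-st}}{1-s}
\qquad\text{for all }t\ge0\text{ and }\mu\in\C.
$$

The proof has five steps, of which the first three concern a finite horizon $N$. Step~1 is the fixed-point argument. It treats finite subsets of $\C$, with a bound that depends neither on their size nor on $N$. Compactness then gives a limit object that is good for all of $\C$. This object need not be a mixture, and mixtures approximate it only outside sets of small $\rho$-probability, on which some $\mu\in\C$ may well be concentrated. Step~2 shows that such sets can be repaired, for all $\mu$ at once, with a small amount of prior mass. It uses a greedy selection in the spirit of the covering construction of \citet{R17,R18}. Step~3 combines the compactness argument with this repair. In Step~4 the horizons are mixed. Because the finite-horizon bound is free of $N$, they can be spaced so sparsely that $\theta$ pays for their weights. Step~5 passes to the expected loss.

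\begin{proof}[Proof of Theorem~\ref{th:main}]
In Steps 1--3, fix a gauge $h$ and a horizon $N$, and write $I:=I(h)$. For a probability measure $\mu$ and a vector $g=(g_1,\dots,g_N)$, where each $g_n\ge0$ is $\F_n$-measurable, put
$$
f(\mu,g):=\E_\mu\max_{n\le N}\one_{A_n(\mu)}\,h(g_n).
$$
By \eqref{eq:change}, changing the $g_n$ on $\rho$-null sets of $\F_n$ does not affect $f(\mu,g)$. The function $f(\mu,\cdot)$ is convex. Write $Z(\alpha):=(Z_1(\alpha),\dots,Z_N(\alpha))$.

\medskip\noindent
\emph{Step 1: for any $\mu_1,\dots,\mu_m\in\C$ there is a convex combination $\nu$ of these measures such that $f(\mu_i,Z(\nu))\le I$ for all $i$.}

Let $\Delta$ be the simplex of probability vectors $p=(p_1,\dots,p_m)$, and let $\nu_p:=\sum_ip_i\mu_i$. Fix finite versions of the densities $Z_n(\mu_i)$ and take $Z_n(\nu_p)=\sum_ip_iZ_n(\mu_i)$. The set $A_n:=\bigcap_iA_n(\mu_i)$ can serve as $A_n(\nu_p)$ for every $p$.

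Fix $p$, and let $U(x):=\min\{Z_n(\nu_p)(x):n\le N,\ x\in A_n\}$, with $\min\emptyset=\infty$. Given $u>0$, let $E_n$ be the event that $n$ is the first index for which $x\in A_n$ and $Z_n(\nu_p)<u$. These events are disjoint, $E_n\in\F_n$ and $E_n\subset A_n$. Thus \eqref{eq:change} gives Ville's inequality
$$
\nu_p(U<u)=\sum_{n\le N}\int_{E_n}Z_n(\nu_p)\,d\rho\le u\sum_{n\le N}\rho(E_n)\le u.
$$
So under $\nu_p$ the variable $U$ stochastically dominates the uniform distribution on $[0,1]$. Since $h$ is non-increasing,
\begin{equation}\label{eq:diag}
\sum_ip_if(\mu_i,Z(\nu_p))=\E_{\nu_p}h(U)\le I.
\end{equation}

Let $Q_i:=\{p\in\Delta:f(\mu_i,Z(\nu_p))\le I\}$. These sets are closed, by the continuity of $h$ and Fatou's lemma. By \eqref{eq:diag}, every $p\in\Delta$ belongs to $Q_i$ for some $i$ with $p_i>0$. The lemma of \citet{KKM29} states that closed subsets $Q_1,\dots,Q_m$ of $\Delta$ with this property have a common point $p$. Take $\nu:=\nu_p$.

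\medskip\noindent
\emph{Step 2: for every $n$, $B\in\F_n$ and $\epsilon>0$ there is $\alpha\in\K$ with $|\alpha|\le I\rho(B)/\epsilon$ such that}
\begin{equation}\label{eq:patch}
J_\mu(\alpha):=\E_\mu\big[\one_{B\cap A_n(\mu)}\,h(Z_n(\alpha))\big]\le\epsilon
\qquad\text{for all }\mu\in\C.
\end{equation}

By \eqref{eq:change} we have $J_\mu(\alpha)=\int_BZ_n(\mu)h(Z_n(\alpha))\,d\rho$. This quantity does not increase when a measure is added to $\alpha$. Introduce the potential
$$
\Psi(\alpha):=\int_BH(Z_n(\alpha))\,d\rho,\qquad\text{where }H(z):=\int_0^zh(u)\,du.
$$
It satisfies $0\le\Psi\le I\rho(B)$. Since $H(z+y)-H(z)\ge y\,h(z+y)$ for $y,z\ge0$,
\begin{equation}\label{eq:gain}
\Psi(\alpha+t\mu)-\Psi(\alpha)\ge t\,J_\mu(\alpha+t\mu)\qquad\text{for all }t>0,\ \mu\in\C.
\end{equation}
Start with $\alpha_0:=0$. Given $\alpha_j$, consider the set
$$
T_j:=\{t>0:J_\mu(\alpha_j+t\mu)>\epsilon\text{ for some }\mu\in\C\},
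$$
which is bounded by \eqref{eq:gain}. If it is empty, put $t_j:=0$ and let $\mu_j\in\C$ be arbitrary. Otherwise choose $t_j>\frac12\sup T_j$ and $\mu_j\in\C$ with $J_{\mu_j}(\alpha_j+t_j\mu_j)>\epsilon$. Let $\alpha_{j+1}:=\alpha_j+t_j\mu_j$. In both cases $\Psi(\alpha_{j+1})-\Psi(\alpha_j)\ge\epsilon t_j$. Hence $\alpha:=\sum_jt_j\mu_j$ has mass at most $I\rho(B)/\epsilon$.

Suppose that $J_\mu(\alpha)>\epsilon$ for some $\mu\in\C$. By monotone convergence as $t\downarrow0$, there is $t>0$ with $J_\mu(\alpha+t\mu)>\epsilon$. Then $J_\mu(\alpha_j+t\mu)>\epsilon$ for every $j$, so $t\in T_j$ and $t_j>t/2$ for every $j$. This contradicts $\sum_jt_j<\infty$, and \eqref{eq:patch} follows.

\medskip\noindent
\emph{Step 3: for every $c>1$ there is $\beta\in\K$ such that}
\begin{equation}\label{eq:finite}
|\beta|\le c\qquad\text{and}\qquad f(\mu,Z(\beta))\le cI\quad\text{for all }\mu\in\C.
\end{equation}

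Consider the Hilbert space $\bigoplus_{n\le N}L^2(\X^\infty,\F_n,\rho)$. Let $D$ be the set of its elements $g$ for which there is a discrete Bayesian predictor $\nu$ with
$$
0\le g_n\le\min\{1,Z_n(\nu)\}\quad\rho\text{-a.s.\ for all }n\le N.
$$
The set $D$ is convex and bounded, so its norm closure $\overline D$ is weakly compact. For $\mu\in\C$ let $D_\mu:=\{g\in\overline D:f(\mu,g)\le I\}$. This set is convex. It is also norm closed. Indeed, a norm-convergent sequence has a subsequence converging $\rho$-a.s. By \eqref{eq:change}, the $n$th coordinates of this subsequence converge $\mu$-a.s.\ on $A_n(\mu)$, and Fatou's lemma applies. Therefore $D_\mu$ is weakly closed.

Since $h(\min\{1,z\})=h(z)$, Step~1 shows that any finitely many of the sets $D_\mu$ intersect. By compactness, there is $g\in\overline D$ with
\begin{equation}\label{eq:g}
f(\mu,g)\le I\qquad\text{for all }\mu\in\C.
\end{equation}

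Take $g^j\in D$ converging to $g$ $\rho$-a.s., and let $\nu^j$ be the associated discrete Bayesian predictors. Fix $\gamma\in(1/c,1)$ and put $\epsilon:=(c-1)I/N$. The sets $B_n^j:=\{g_n^j<\gamma g_n\}$ belong to $\F_n$. Their indicators tend to $0$ $\rho$-a.s.\ as $j\to\infty$, both where $g_n=0$ and where $g_n>0$. So we can fix $j$ such that
$$
\frac I\epsilon\sum_{n\le N}\rho(B_n^j)\le c-\frac1\gamma.
$$
Let $\alpha^{(n)}$ be the measure given by Step~2 for $n$, $B_n^j$ and $\epsilon$, and define
$$
\beta:=\frac1\gamma\,\nu^j+\sum_{n\le N}\alpha^{(n)}.
$$
Then $|\beta|\le c$. Up to $\rho$-null sets of $\F_n$, we have $Z_n(\beta)\ge g_n^j/\gamma\ge g_n$ outside $B_n^j$, and $Z_n(\beta)\ge Z_n(\alpha^{(n)})$ everywhere. Hence, for each $\mu\in\C$, $\mu$-a.s.,
$$
\max_{n\le N}\one_{A_n(\mu)}h(Z_n(\beta))
\le\max_{n\le N}\one_{A_n(\mu)}h(g_n)
+\sum_{n\le N}\one_{B_n^j\cap A_n(\mu)}h(Z_n(\alpha^{(n)})).
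$$
Taking expectations and using \eqref{eq:g} and \eqref{eq:patch}, we get $f(\mu,Z(\beta))\le I+N\epsilon=cI$.

\medskip\noindent
\emph{Step 4: the infinite horizon.}

Since $\theta$ is positive and tends to infinity, its minimum is positive. Define
\begin{equation}\label{eq:w}
c:=\exp\big(\tfrac14\min_n\theta(n)\big)>1,\qquad
w_0:=\frac1c,\qquad w_k:=\Big(1-\frac1c\Big)2^{-k}\quad(k\ge1),
\end{equation}
and $a_k:=c/w_k>1$ for $k\ge0$. Then $\sum_{k\ge0}w_k=1$, and $a_0^2=c^4\le e^{\theta(n)}$ for all $n$. Because $\theta(n)\to\infty$, there are integers $0=N_0<N_1<\cdots$ such that
\begin{equation}\label{eq:blocks}
e^{\theta(n)}\ge a_k^2\qquad\text{for all }k\ge0\text{ and }n>N_k.
\end{equation}
Apply Step~3 with this $c$, the horizon $N_{k+1}$ and the gauge $u\mapsto h(a_ku)$. We obtain $\beta_k\in\K$ with $|\beta_k|\le c$ and
\begin{equation}\label{eq:bk}
\E_\mu\max_{n\le N_{k+1}}\one_{A_n(\mu)}h\big(a_kZ_n(\beta_k)\big)\le\frac{c\,I(h)}{a_k}=w_kI(h)
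\qquad\text{for all }\mu\in\C.
\end{equation}
The measure $\sum_{k\ge0}\beta_k/a_k$ belongs to $\K$ and has mass at most $\sum_kw_k=1$. Assign the missing mass to any element of $\C$, and call the resulting discrete Bayesian predictor $\nu$. For $N_k<n\le N_{k+1}$, inequality \eqref{eq:blocks} gives $e^{\theta(n)}Z_n(\nu)\ge a_kZ_n(\beta_k)$ $\rho$-a.s. Thus, $\mu$-a.s.,
$$
h\big(e^{\theta(n)-R_n}\big)=\one_{A_n(\mu)}h\big(e^{\theta(n)}Z_n(\nu)\big)\le\one_{A_n(\mu)}h\big(a_kZ_n(\beta_k)\big).
$$
The supremum over $n$ is at most the sum over $k$ of the maxima over $N_k<n\le N_{k+1}$. Summing \eqref{eq:bk} over $k$ therefore proves \eqref{eq:gauge}. The choice $h(u)=(-\log u)^+$ gives \eqref{eq:path}.

\medskip\noindent
\emph{Step 5: \eqref{eq:path} implies \eqref{eq:exp}.}

We may assume that $L_n(\mu,\rho)<\infty$. Then $\mu\ll\rho$ on $\F_n$, with density $Z_n(\mu)$, and both $A_n(\mu)$ and $A_n(\nu)$ have $\mu$-probability $1$. By \eqref{eq:path} we have $\E_\mu R_n^+\le1+\theta(n)$; in particular, $Z_n(\nu)>0$ $\mu$-a.s. By \eqref{eq:change}, the function equal to $Z_n(\mu)/Z_n(\nu)$ on $A_n(\nu)\cap\{Z_n(\nu)>0\}$ and to $0$ elsewhere is then a density of $\mu$ with respect to $\nu$ on $\F_n$. Hence
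\[
L_n(\mu,\nu)=\E_\mu\big[\log Z_n(\mu)+R_n\big]\le L_n(\mu,\rho)+1+\theta(n).\qedhere
\]
\end{proof}

\section{Lower bound}\label{s:lb}
Neither term of $1+\theta(n)$ can be improved, even for the expected loss and a binary alphabet. In this section we write $r_n(\mu,\nu):=L_n(\mu,\nu)-L_n(\mu,\rho)$, and use this notation only when $L_n(\mu,\rho)$ is finite.

\begin{theorem}\label{th:lb}
Let $\X=\{0,1\}$.
\begin{itemize}
\item[(i)] For every $\kappa<1$ there are a finite set $\C$, a measure $\rho$ and a horizon $N$ such that every Bayesian predictor $\nu$ over $\C$ has $r_n(\mu,\nu)>\kappa$ for some $\mu\in\C$ and $n\le N$.
\item[(ii)] There are $\C$ and $\rho$ such that every Bayesian predictor $\nu$ over $\C$, discrete or not, satisfies $\lim_n\sup_{\mu\in\C}r_n(\mu,\nu)=\infty$, and also $\limsup_nr_n(\mu,\nu)=\infty$ for some $\mu\in\C$.
\item[(iii)] Let $\C=\{\mu_p:p\in[0,1]\}$ be the set of i.i.d.\ Bernoulli measures, and let $\rho=\int_0^1\mu_p\,dp$ be the Laplace predictor. Every discrete Bayesian predictor $\nu$ has $\lim_nr_n(\mu_p,\nu)=\infty$ for Lebesgue-almost all $p$.
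\end{itemize}
\end{theorem}

Since $\theta$ may be arbitrarily small on $\{1,\dots,N\}$, part~(i) shows that the constant $1$ in \eqref{eq:exp}, and hence in \eqref{eq:path}, is the best possible. Part~(ii) and Theorem~\ref{th:main} together give a characterization: \emph{for a positive function $\theta$, the bound \eqref{eq:exp} is achievable for all $\C$ and $\rho$ if and only if $\theta(n)\to\infty$.}

The first assertion of (ii) is essentially the lower bound of \citet{R18}. The example in that paper is countable, so a prior of full support has bounded regret on each of its measures; the second assertion of (ii) shows that this is not so in general. Part~(iii) is a standard singularity argument, of the kind used in the study of superefficiency \citep{BH98}. We include it to show that, for discrete priors, the growing term is needed already in the simplest parametric model.

\begin{proof}
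(i) Take integers $k\le K=2^b$, and let $T:=K-k+1$ and $N:=b+T$. Read the first $b$ bits of a sequence as a number $y\in\{1,\dots,K\}$. Under $\rho$, the number $y$ is uniform and all later bits are $0$. Let $\C:=\{\mu_1,\dots,\mu_T\}$, where under $\mu_t$ the number $y$ is uniform on $\{t,\dots,t+k-1\}$, the bit in position $b+t$ is $1$, and all the other later bits are $0$.

Let $\nu=\sum_sv_s\mu_s$ be a Bayesian predictor, and put $v_s:=0$ for $s>T$. We test it on $\mu_t$ at time $n_t:=b+t-1$. At that time the data consist of $y=t+j-1$, with $j$ uniform on $\{1,\dots,k\}$, followed by $t-1$ zeros. This word has $\rho$-probability $1/K$. Its $\mu_s$-probability is $1/k$ if $t\le s\le t+j-1$, and is $0$ otherwise: the measures with $s<t$ have already produced their $1$, and those with $s>y$ cannot produce $y$. Therefore
$$
r_{n_t}(\mu_t,\nu)=\frac1k\sum_{j=1}^k\log\frac{k}{K\,S_{t,j}},
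\qquad\text{where }S_{t,j}:=\sum_{s=t}^{t+j-1}v_s.
$$
For fixed $j$, each weight $v_s$ enters at most $j$ of the sums $S_{t,j}$, so $\sum_{t\le T}S_{t,j}\le j$. By Jensen's inequality,
$$
\frac1T\sum_{t=1}^Tr_{n_t}(\mu_t,\nu)\ge\log\frac TK+\frac1k\sum_{j=1}^k\log\frac kj.
$$
The last term tends to $\int_0^1\log(1/u)\,du=1$ as $k\to\infty$. Fix $k$ for which it exceeds $\kappa$. Then $T/K\to1$ as $b\to\infty$, so the right-hand side exceeds $\kappa$ for large $b$.

\medskip
In the remaining two parts $\rho$ is positive on all finite words. Thus $Z_n:=\nu(x_{1..n})/\rho(x_{1..n})$ is a non-negative $\rho$-martingale with mean $1$. We use the classical fact that it converges $\rho$-a.s.\ to the density of the absolutely continuous part of $\nu$. In particular, $Z_n\to0$ $\rho$-a.s.\ if $\nu$ and $\rho$ are mutually singular.

(ii) Let $\rho$ be the law of fair coin tosses, and let $G$ be the set of sequences in which the frequency of ones does not converge to $1/2$. Let $\C$ consist of the Dirac measures $\delta_x$, $x\in G$. Every Bayesian predictor over $\C$ has $\nu(G)=1$, while $\rho(G)=0$. So $Z_n\to0$ $\rho$-a.s. Note that $r_n(\delta_x,\nu)=-\log Z_n(x)$.

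Pick any sequence on which $Z_n\to0$. Each of its prefixes can be extended to an element of $G$, which proves the first assertion.

For the second, start with the empty word $v_0$. Given $v_{k-1}$, the set of its infinite continuations has positive $\rho$-probability. Hence $v_{k-1}$ has a proper finite extension $u_k$ with $\nu(u_k)/\rho(u_k)\le1/k$. Let $v_k$ be $u_k$ followed by $3|u_k|$ zeros, where $|u_k|$ is the length of $u_k$. The frequency of ones in each $v_k$ is at most $1/4$, so the sequence $x$ that extends all these words is in $G$. It satisfies $r_{|u_k|}(\delta_x,\nu)\ge\log k$ for all $k$.

(iii) The limiting frequency of ones takes countably many values under $\nu$, and is uniformly distributed under $\rho$. So the two measures are mutually singular, and $Z_n\to0$ $\rho$-a.s. Let $Y:=\sup_n(\log Z_n)^+$. Ville's inequality gives $\rho(Y>t)\le e^{-t}$ for $t>0$, whence $\E_\rho Y\le1$. As $\rho=\int_0^1\mu_p\,dp$, for almost every $p$ we have both $\E_{\mu_p}Y<\infty$ and $Z_n\to0$ $\mu_p$-a.s. For such $p$, Fatou's lemma applied to $Y-\log Z_n\ge0$ yields $r_n(\mu_p,\nu)=\E_{\mu_p}(-\log Z_n)\to\infty$.
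\end{proof}

\section{Other losses}\label{s:loss}
Now let $\X$ be finite, and let $\Delta(\X)$ be the set of distributions on it. A forecast $\pi\in\Delta(\X)$ incurs a loss $\ell(\pi,a)\in\mathbb R$ on the outcome $a$. Assume that $\ell$ is continuous in $\pi$ and that, for some $\eta>0$,
\begin{equation}\label{eq:mix}
\sum_{a\in\X}\pi(a)\,e^{\eta(\ell(\pi,a)-\ell(\pi',a))}\le1\qquad\text{for all }\pi,\pi'\in\Delta(\X).
\end{equation}
This is the supermartingale condition through which mixable losses are treated in defensive forecasting \citep{CKZV10}.

The quadratic loss $\ell(\pi,a)=\|\pi-\delta_a\|_2^2$ satisfies \eqref{eq:mix} with $\eta=1$. Indeed, let $d:=\pi'-\pi$. The difference $\ell(\pi,a)-\ell(\pi',a)=\|\pi\|_2^2-\|\pi'\|_2^2+2d(a)$ has $\pi$-mean $-\|d\|_2^2$ and lies in an interval of length at most $2\sqrt2\|d\|_2$. By Hoeffding's lemma, the sum in \eqref{eq:mix} is at most $\exp(-\|d\|_2^2+8\|d\|_2^2/8)=1$.

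Let $\rho$ specify a forecast $\rho(\cdot|v)$ after every finite word $v$, and define
$$
R_n^\ell(\nu):=\sum_{t=1}^n\Big(\ell\big(\nu(\cdot|x_{1..t-1}),x_t\big)-\ell\big(\rho(\cdot|x_{1..t-1}),x_t\big)\Big).
$$

\begin{theorem}\label{th:loss}
Under these assumptions, for all $\C$ and $\rho$ and every $\theta:\N\to(0,\infty)$ that tends to infinity, there is a discrete Bayesian predictor $\nu$ such that, for every $\mu\in\C$, the forecasts of $\nu$ are defined $\mu$-a.s.\ and
$$
\E_\mu\sup_{n\in\N}\big(\eta R_n^\ell(\nu)-\theta(n)\big)^+\le1.
$$
\end{theorem}

Step~4 of the previous construction used the fact that a mixture has almost as small a logarithmic loss as each of its components, on every sequence. This is not available for a general loss. We therefore choose the components for all horizons together, as a single fixed point. The tool is the inequality of \citet{Fa72}: \emph{if $P$ is a non-empty compact convex subset of a Hausdorff topological vector space, and $\Phi:P\times P\to\mathbb R$ is concave in its first argument and lower semicontinuous in its second, then there is $p\in P$ with $\sup_q\Phi(q,p)\le\sup_q\Phi(q,q)$.}

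\begin{proof}
Take $c$, $w_k$, $a_k$ and $N_k$ as in \eqref{eq:w} and \eqref{eq:blocks}, so that $\sum_{k\ge0}1/a_k=1/c$. Let $b_k:=2\eta N_{k+1}\max|\ell|$. The laws of $x_{1..N_{k+1}}$ under the measures in $\C$ form a totally bounded set. So there is a finite $\C_k\subset\C$ such that every $\mu\in\C$ has an approximation $\mu^{(k)}\in\C_k$ with
\begin{equation}\label{eq:net}
b_k\sum_{v\in\X^{N_{k+1}}}|\mu(v)-\mu^{(k)}(v)|\le w_k(1-1/c).
\end{equation}
Let $V$ be the set of finite words that have positive probability under some measure in $\C$. As $V$ is countable, there is a discrete Bayesian predictor $\xi$ that is positive on all of $V$.

Let $P$ be the product over $k\ge0$ of the simplices of probability vectors on $\C_k$. It is convex, and compact in the product topology. For $p=(p_k)\in P$, identify $p_k$ with the corresponding mixture of measures in $\C_k$, and put
$$
\nu_p:=\Big(1-\frac1c\Big)\xi+\sum_{k\ge0}\frac{p_k}{a_k},
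\qquad
\phi_k(p):=\max_{N_k<n\le N_{k+1}}\big(\eta R^\ell_n(\nu_p)-\theta(n)\big)^+.
$$
Each $\nu_p$ is a discrete Bayesian predictor. For $v\in V$, the probability $\nu_p(v)$ is positive and continuous in $p$. Hence $\phi_k(p)$ is a well-defined function of $x_{1..N_{k+1}}\in V$, is continuous in $p$, and takes values in $[0,b_k]$. It follows that
$$
\Phi(q,p):=\min\Big\{1,\ \sum_{k\ge0}\E_{q_k}\phi_k(p)\Big\}
$$
is concave in $q$ and lower semicontinuous in $p$.

By \eqref{eq:mix}, the process $\exp(\eta R_n^\ell(\nu_p))$ is a non-negative $\nu_p$-supermartingale that starts at $1$. Ville's inequality and \eqref{eq:blocks} give $\nu_p(\phi_k(p)>t)\le e^{-t}/a_k^2$ for $t>0$, and thus $\E_{\nu_p}\phi_k(p)\le1/a_k^2$. Since $p_k\le a_k\nu_p$, we get $\E_{p_k}\phi_k(p)\le1/a_k$. Therefore $\Phi(p,p)\le1/c<1$ for every $p$. By Fan's inequality, there is $p\in P$ such that
$$
\sum_{k\ge0}\E_{q_k}\phi_k(p)\le\frac1c\qquad\text{for all }q\in P.
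$$
Set $\nu:=\nu_p$. Given $\mu\in\C$, take $q_k:=\mu^{(k)}$ and use \eqref{eq:net}:
\[
\E_\mu\sup_n\big(\eta R_n^\ell(\nu)-\theta(n)\big)^+\le\sum_{k\ge0}\E_\mu\phi_k(p)\le\frac1c+\Big(1-\frac1c\Big)\sum_{k\ge0}w_k=1.\qedhere
\]
\end{proof}

\section{Conclusion and future work}\label{s:co}
Theorems~\ref{th:main} and~\ref{th:lb} determine the worst-case price of using a Bayesian predictor under the logarithmic loss. Over finite horizons its supremum is exactly one nat. Over an infinite horizon it is unbounded, but can be made to grow as slowly as one wishes. Several questions remain.

{\noindent\bf Bounded regret for particular models.}
For a finite set $\C$, the uniform prior has expected regret at most $\log|\C|$ at all times, whereas for the set in Theorem~\ref{th:lb}(ii) no prior has bounded regret. It would be useful to characterize the pairs $(\C,\rho)$ for which a constant bound is possible. The answer depends on which priors are allowed: in Theorem~\ref{th:lb}(iii) a continuous prior has zero regret, and every discrete one has unbounded regret.

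{\noindent\bf Further generalizations.}
Our priors come from fixed-point and compactness arguments, and we have no efficient way of finding them for a given model. Theorem~\ref{th:loss} does not cover infinite alphabets, or losses such as the $0$--$1$ loss, for which the Bayesian decision is discontinuous. Finally, the proofs use that the expected regret is linear in the measure generating the data. In interactive problems, maximizing over the learner's policies destroys this linearity, and we do not know whether one prior can serve all policies at a comparable cost.

\end{document}
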